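\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jref}{\bar{\mathbf{Q}}}
\newcommand{\pref}{\bar{\mathbb{Q}}_{0:N}}
\newcommand{\eref}{\bar{\mathbb{Q}}_{0,N}}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1\|#2)}
\newcommand{\bbra}[1]{[\![#1]\!]}
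\newcommand{\schr}{Schr\"{o}dinger}

\begin{document}

\title{A Direct Proof That Finite-Cost Maximum-Entropy Distribution Steering Realizes a Discrete-Time \schr~Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ito and Kashima recently proved that maximum-entropy (MaxEnt) distribution steering of a deterministic discrete-time nonlinear system has a unique optimal state-input distribution, that a Markov policy generates it, and that the resulting state process is the unique \schr~bridge (SB) relative to the optimal process without terminal constraint. The hypotheses are Borel dynamics and costs, nonnegative state costs, input costs with normalizable Gibbs weights, and the existence of a feasible policy of finite cost. We give a shorter proof under the same hypotheses. It minimizes one exponential integral over a linear space of functions of the two endpoints. Along a minimizing sequence, the normalized exponentials converge in $L^1$. Fatou's lemma shows that the limit solves the static SB, dynamic SB, and control problems simultaneously, and the Markov property comes from the product form of the exponentials. No existence theorem for entropy minimizers is invoked, and no static-to-dynamic reduction, data-processing inequality, or Markovization of policies is needed.
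\end{abstract}

\section{Introduction}\label{sec:introduction}

\IEEEPARstart{T}{he} subject of this paper is the relation between \schr~bridges (SBs) and optimal control in discrete time. Among all path measures with two given endpoint marginals, an SB is the one closest to a reference in Kullback--Leibler (KL) divergence~\cite{Follmer1988,Leonard2014}. Maximum-entropy (MaxEnt) distribution steering asks instead for a randomized control policy that connects the two marginals at the least entropy-regularized cost.

The two problems were shown to be equivalent for linear systems with Gaussian marginals and quadratic input cost in~\cite{Ito2024}. Ito and Kashima~\cite[Theorem~1]{Ito2026} then extended the equivalence to deterministic nonlinear systems with general costs, marginals, and input constraints, provided that steering at finite cost is possible. After rewriting the objective as a KL divergence, their proof takes five steps. It quotes an existence theorem for the static SB. It quotes the static-to-dynamic reduction. It lifts the bridge to the state-input space and proves optimality by data processing. It obtains uniqueness from the convexity of the set of policy-induced distributions. Finally, it constructs a history-dependent optimal policy and shows, by a conditional chain rule, that Markovizing this policy preserves the marginals and does not raise the cost. We replace these five steps by one construction.

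{\it Contributions:}
We prove~\cite[Theorem~1]{Ito2026} in full under its original hypotheses, Assumptions~\ref{ass:cost}--\ref{ass:coupling} below (Theorem~\ref{thm:main}). The simplification has two parts.
\begin{enumerate}
\item We construct the optimal endpoint density $G$ as an $L^1$ limit of products $a_j(x_0)b_j(x_N)$ (Lemma~\ref{lem:limit}). The logarithm of such a product has the same mean under every measure with the prescribed marginals. This yields a single inequality that settles optimality and uniqueness for endpoint pairs, state paths, and state-input sequences alike (Lemma~\ref{lem:optimal}).
\item The same sequence gives the Markov policy, because the factor $a_j(x_0)$ cancels in Bayes' formula (Lemma~\ref{lem:markov}). This step involves no comparison of costs.
\end{enumerate}
Beyond basic integration and conditional expectation, we use two standard facts: the chain rule for KL divergence, once, to rewrite the objective, and the existence of regular conditional distributions. In particular, the existence of the bridge is proved here rather than quoted.

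{\it Related work:}
The setting and the KL form of the objective (Proposition~\ref{prop:kl}) are from~\cite{Ito2026}, which builds on KL control~\cite{Todorov2009}. We reprove that identity by the same telescoping computation.

The ideas behind our three lemmas have antecedents in the theory of entropy minimization. The existence of minimizers and the inequality in Lemma~\ref{lem:optimal} are due to Csisz\'ar~\cite{Csiszar1975}, who worked with a minimizing sequence of feasible measures. See~\cite{Nutz2022} for an exposition, including the approximation of the minimizer by product densities once its existence is known. Our exponential integral is the dual functional of Bhattacharya and Dykstra~\cite{Bhattacharya1995}; see also~\cite{Tabri2021}. The convergence in variation of a dual optimizing sequence, even when the dual optimum is not attained, is the idea behind the generalized maximum likelihood estimates of Csisz\'ar and Mat\'u\v{s}~\cite{Csiszar2003,Csiszar2008}. The Markov property of an SB over a Markov reference appears in~\cite[Proposition~2.10]{Leonard2014} and~\cite[Lemma~4.1]{Baradat2020}. Our limiting argument for it is an instance of the closedness of conditional independence in total variation~\cite{Lauritzen2024}. None of these results is assumed below. What we add is a short route from one dual sequence to every assertion of the control theorem.

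If $G$ is itself a product, a Doob transform gives the policy directly~\cite[Proposition~5]{Ito2026}. Exact factorization can fail, however~\cite{Follmer1997}, even under Assumptions~\ref{ass:cost}--\ref{ass:coupling} (Example~\ref{ex:nonproduct}), so that argument does not cover the theorem.

\textit{Organization:}
Section~\ref{sec:formulation} states the control and bridge problems. Section~\ref{sec:equivalence} proves their equivalence, and Section~\ref{sec:conclusion} gives concluding remarks. The Appendix verifies the KL form of the objective.

\textit{Notations:}
We write $\bbra{k,\ell}:=\{k,\ldots,\ell\}$ and $x_{k:\ell}:=(x_k,\ldots,x_\ell)$. The indicator of a set $A$ is $\one_A$. For a measure $Q$ and a measurable function $r\ge0$, the measure with density $r$ relative to $Q$ is $rQ$. The image of $Q$ under a measurable map $S$ is $S_\#Q$. By a change of variables,
\begin{equation}\label{eq:push}
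S_\#\bigl((r\circ S)Q\bigr)=r\,S_\#Q .
\end{equation}
For probability measures, $\kl{P}{Q}:=\int p\log p\,\rmd Q$ if $P=pQ$, with $0\log0:=0$, and $\kl{P}{Q}:=\infty$ if $P\not\ll Q$. This quantity is nonnegative and vanishes exactly when $P=Q$.

\section{Problem formulation}\label{sec:formulation}

This section recalls the setting of~\cite{Ito2026}.

\subsection{MaxEnt distribution steering}

Fix a horizon $N\ge1$, probability measures $\mu_0,\mu_N$ on $\bbR^n$, and a Borel input set $\bbU\subseteq\bbR^m$ of positive Lebesgue measure. The state evolves by
\begin{equation}\label{eq:system}
x_{k+1}=f_k(x_k,u_k),\qquad x_0\sim\mu_0,
\end{equation}
with Borel maps $f_k:\bbR^n\times\bbU\to\bbR^n$.

\begin{assumption}[Costs]\label{ass:cost}
The state costs $q_k:\bbR^n\to[0,\infty)$ and input costs $\ell_k:\bbU\to\bbR$, $k\in\bbra{0,N-1}$, are Borel, and $Z_k:=\int_\bbU\Ee^{-\ell_k(u)}\rmd u\in(0,\infty)$.
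\end{assumption}

Thus $R_k(\rmd u):=Z_k^{-1}\Ee^{-\ell_k(u)}\rmd u$ is a probability measure on $\bbU$. A causal policy $\pi=\{\pi_k\}_{k=0}^{N-1}$ draws $u_k$ from a Borel stochastic kernel $\pi_k(\cdot\mid h_k)$ on $\bbU$, where $h_k:=(x_0,u_0,\ldots,u_{k-1},x_k)$. It is Markov if each kernel depends on $x_k$ alone. Its state-input distribution is the measure
\begin{equation}\label{eq:Ppi}
\bfP^\pi(\rmd x_0,\rmd u_{0:N-1}):=\mu_0(\rmd x_0)\prod_{k=0}^{N-1}\pi_k(\rmd u_k\mid h_k)
\end{equation}
on $\Omega:=\bbR^n\times\bbU^N$, and $\bbE^\pi$ is the corresponding expectation. Through~\eqref{eq:system}, each $x_k$ is a Borel function on $\Omega$, and so is the state path $T:=x_{0:N}$.

\begin{problem}[MaxEnt distribution steering]\label{prob:maxent}
Minimize
\[
J(\pi):=\bbE^\pi\Biggl[\sum_{k=0}^{N-1}\Bigl(q_k(x_k)+\kl{\pi_k(\cdot\mid h_k)}{R_k}\Bigr)\Biggr]
\]
over the feasible policies, that is, the causal policies with $(x_N)_\#\bfP^\pi=\mu_N$.
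\end{problem}

\subsection{\schr~bridge}

Let $\Gamma(\mu_0,\mu_N)$ be the set of probability measures on $(\bbR^n)^2$ with marginals $\mu_0$ and $\mu_N$.

\begin{problem}[Dynamic SB]\label{prob:dynamic}
For a reference probability measure $\bbQ_{0:N}$ on $(\bbR^n)^{N+1}$, minimize $\kl{\bbP_{0:N}}{\bbQ_{0:N}}$ over the probability measures $\bbP_{0:N}$ under which $x_0\sim\mu_0$ and $x_N\sim\mu_N$.
\end{problem}

\begin{problem}[Static SB]\label{prob:static}
For a reference probability measure $\bbQ_{0,N}$ on $(\bbR^n)^2$, minimize $\kl{\gamma}{\bbQ_{0,N}}$ over $\gamma\in\Gamma(\mu_0,\mu_N)$.
\end{problem}

\section{\schr~bridge characterization via a limit of product densities}\label{sec:equivalence}

We first fix the reference measures. We then construct the optimal endpoint density, derive its optimality and Markov properties, and collect the conclusions in Theorem~\ref{thm:main}.

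\subsection{KL form of the control objective}

Starting from $\psi_N:=1$, define for $k=N-1,\ldots,0$
\begin{align}
\psi_k(x)&:=\Ee^{-q_k(x)}\int_\bbU\psi_{k+1}(f_k(x,u))R_k(\rmd u),\nonumber\\
\bar\pi_k(\rmd u\mid x)&:=\Ee^{-q_k(x)}\frac{\psi_{k+1}(f_k(x,u))}{\psi_k(x)}R_k(\rmd u).\label{eq:pibar}
\end{align}
Each $\psi_k$ is Borel with values in $(0,1]$, so $\bar\pi$ is a Markov policy and $V_0:=-\log\psi_0$ is finite and nonnegative. The references for the three problems are
\[
\jref:=\bfP^{\bar\pi},\quad \pref:=T_\#\jref,\quad \eref:=(x_0,x_N)_\#\jref .
\]
The following identity is verified in the Appendix.

\begin{proposition}[KL form of the objective]\label{prop:kl}
Under Assumption~\ref{ass:cost}, the equality
\begin{equation}\label{eq:kl}
J(\pi)=\int V_0\,\rmd\mu_0+\kl{\bfP^\pi}{\jref}
\end{equation}
holds in $[0,\infty]$ for every causal policy $\pi$.
\end{proposition}

In particular, $\bar\pi$ minimizes $J$ when the terminal constraint is dropped. The two remaining hypotheses of~\cite{Ito2026} correspond to the two terms in~\eqref{eq:kl}.

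\begin{assumption}[Finite unconstrained minimum]\label{ass:value}
The integral $\int V_0\,\rmd\mu_0$ is finite.
\end{assumption}

\begin{assumption}[Finite-KL coupling]\label{ass:coupling}
Some $\gamma\in\Gamma(\mu_0,\mu_N)$ satisfies $\kl{\gamma}{\eref}<\infty$.
\end{assumption}

\subsection{Construction of the endpoint density}

Let $\calL$ be the linear space of functions $g(x,y)=\varphi(x)+\chi(y)$, where $\varphi,\chi:\bbR^n\to\bbR$ are bounded and Borel with $\int\varphi\,\rmd\mu_0=\int\chi\,\rmd\mu_N=0$. For a probability measure $\gamma$ on $(\bbR^n)^2$,
\begin{equation}\label{eq:orth}
\gamma\in\Gamma(\mu_0,\mu_N)\iff\int g\,\rmd\gamma=0,\quad\forall g\in\calL .
\end{equation}
For the implication from right to left, take $g=\one_A(x)-\mu_0(A)$ and $g=\one_A(y)-\mu_N(A)$. Define
\[
F(g):=\int\Ee^{g}\,\rmd\eref,\qquad \lambda:=\inf_{g\in\calL}F(g)\le F(0)=1 .
\]

\begin{lemma}[Limit of product densities]\label{lem:limit}
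Under Assumptions~\ref{ass:cost} and~\ref{ass:coupling}, $\lambda>0$, and there are $g_j\in\calL$ with $F(g_j)\to\lambda$ such that $G_j:=\Ee^{g_j}/F(g_j)$ converges in $L^1(\eref)$ and $\eref$-a.e.\ to a Borel probability density $G$. Moreover, $\gamma^*:=G\eref$ belongs to $\Gamma(\mu_0,\mu_N)$, and
\begin{equation}\label{eq:upper}
\int G\log G\,\rmd\eref\le-\log\lambda .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\gamma=p\eref$ be as in Assumption~\ref{ass:coupling}. For $g\in\calL$, Jensen's inequality and~\eqref{eq:orth} give
\begin{equation}\label{eq:jensen}
F(g)\ge\int\Ee^{g-\log p}\,\rmd\gamma\ge\Ee^{-\kl{\gamma}{\eref}},
\end{equation}
so $\lambda>0$.

Take $g_j\in\calL$ with $F(g_j)\to\lambda$. Replacing $g_j$ by a minimizer of $F$ on the segment from $0$ to $g_j$, we may assume that $F(tg_j)\ge F(g_j)$ for all $t\in[0,1]$. Differentiation at $t=1$ then gives
\begin{equation}\label{eq:radial}
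\int g_j\Ee^{g_j}\,\rmd\eref\le0 .
\end{equation}
Since $(g_i+g_j)/2\in\calL$, expanding the square yields
\[
\int\bigl(\Ee^{g_i/2}-\Ee^{g_j/2}\bigr)^2\rmd\eref\le F(g_i)+F(g_j)-2\lambda\to0
\]
as $i,j\to\infty$. Hence the functions $\Ee^{g_j/2}$ converge in $L^2$, and their squares converge in $L^1$. As $\lambda>0$, the densities $G_j$ converge in $L^1$ to a probability density $G$. Passing to a subsequence gives a.e.\ convergence.

For $g\in\calL$ and $t\in\bbR$, the function $\Ee^{tg}$ is bounded and $F(g_j+tg)\ge\lambda$. Therefore
\[
\int\Ee^{tg}\,\rmd\gamma^*=\lim_{j\to\infty}\frac{F(g_j+tg)}{F(g_j)}\ge1,
\]
with equality at $t=0$. The derivative of the left side at $t=0$, which is $\int g\,\rmd\gamma^*$, must vanish. By~\eqref{eq:orth}, $\gamma^*\in\Gamma(\mu_0,\mu_N)$.

Finally,~\eqref{eq:radial} implies $\int G_j\log G_j\,\rmd\eref\le-\log F(g_j)$. Since $s\log s\ge-1/\Ee$, Fatou's lemma gives~\eqref{eq:upper}.
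\end{IEEEproof}

\subsection{Optimality and Markov realization}

From now on, $g_j$, $G_j$, $G$, and $\gamma^*$ are those of Lemma~\ref{lem:limit}. The next lemma shows that weighting by $G$ is optimal on any probability space that carries the two endpoints.

\begin{lemma}[Optimality of the endpoint weight]\label{lem:optimal}
Let Assumptions~\ref{ass:cost} and~\ref{ass:coupling} hold. Let $Q$ be a probability measure on a measurable space $E$, and let $\xi:E\to(\bbR^n)^2$ be measurable with $\xi_\#Q=\eref$. Then $P^*:=(G\circ\xi)Q$ satisfies $\xi_\#P^*=\gamma^*$ and $\kl{P^*}{Q}=-\log\lambda$. Every probability measure $P$ on $E$ with $\xi_\#P\in\Gamma(\mu_0,\mu_N)$ satisfies
\begin{equation}\label{eq:pyth}
\kl{P}{Q}\ge-\log\lambda+\kl{P}{P^*}.
\end{equation}
Hence $P^*$ is the only minimizer of $\kl{P}{Q}$ among such $P$.
\end{lemma}

\begin{IEEEproof}
To prove~\eqref{eq:pyth}, we may assume that $P=pQ$. Put $r_j:=G_j\circ\xi$. The function $\log r_j$ is bounded, and its mean under $P$ is $-\log F(g_j)$ by~\eqref{eq:orth}. Since $p$ and $r_j$ both have integral one,
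\[
\kl{P}{Q}+\log F(g_j)=\int\Bigl(p\log\frac{p}{r_j}-p+r_j\Bigr)\rmd Q .
\]
The integrand is nonnegative. It converges $Q$-a.e.\ to $p\log(p/r)-p+r$ with $r:=G\circ\xi$, where $p\log(p/r)$ means $0$ if $p=0$ and $\infty$ if $p>0=r$. The integral of this limit is $\kl{P}{P^*}$, so Fatou's lemma gives~\eqref{eq:pyth}.

By~\eqref{eq:push}, $\xi_\#P^*=\gamma^*$. We may thus take $P=P^*$ in~\eqref{eq:pyth}, which gives $\kl{P^*}{Q}\ge-\log\lambda$. The reverse inequality is~\eqref{eq:upper}.
\end{IEEEproof}

On the state-input space, the weighted measure is
\begin{equation}\label{eq:Pstar}
\bfP^*:=G(x_0,x_N)\,\jref .
\end{equation}
It remains to generate this measure by a policy.

\begin{lemma}[Markov realization]\label{lem:markov}
Under Assumptions~\ref{ass:cost} and~\ref{ass:coupling}, $\bfP^*=\bfP^{\pi^*}$ for a Markov policy $\pi^*$ on $\bbU$.
\end{lemma}

\begin{IEEEproof}
Let $\pi_k^*(\cdot\mid x_k)$ be a regular conditional distribution of $u_k$ given $x_k$ under $\bfP^*$. It exists as a Borel kernel on $\bbU$ because $\bbU$ is a Borel subset of $\bbR^m$~\cite[Theorem~8.5]{Kallenberg2021}.

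Fix $k\in\bbra{0,N-1}$ and a Borel set $A\subseteq\bbU$, and let $\bar\bbE$ denote expectation under $\jref$. Put $L:=G(x_0,x_N)$ and $L_j:=G_j(x_0,x_N)$. As $g_j\in\calL$, we have $L_j=a_j(x_0)b_j(x_N)$ with Borel factors bounded away from $0$ and $\infty$. The factor $a_j(x_0)$ is a function of $h_k$, so
\begin{equation}\label{eq:cancel}
\frac{\bar\bbE[L_j\one_A(u_k)\mid h_k]}{\bar\bbE[L_j\mid h_k]}
=\frac{\bar\bbE[b_j(x_N)\one_A(u_k)\mid h_k]}{\bar\bbE[b_j(x_N)\mid h_k]} .
\end{equation}
Because $\bar\pi$ is Markov, the conditional distribution of $(u_k,x_N)$ given $h_k$ under $\jref$ depends only on $x_k$. Thus the right side equals $w_j(x_k)$ a.s.\ for a Borel function $w_j:\bbR^n\to[0,1]$.

Now $L_j\to L$ in $L^1(\jref)$, and conditional expectation is an $L^1$ contraction. Along a subsequence, the numerator and denominator on the left of~\eqref{eq:cancel} therefore converge $\jref$-a.s., hence $\bfP^*$-a.s., to the same expressions with $L$ in place of $L_j$. The limit $\bar\bbE[L\mid h_k]$ is positive $\bfP^*$-a.s., since it is the density of $\bfP^*$ relative to $\jref$ on $\sigma(h_k)$. Along this subsequence, Bayes' formula gives
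\[
\bfP^*(u_k\in A\mid h_k)=\limsup_{j}w_j(x_k),\qquad\bfP^*\text{-a.s.}
\]
The right side is a Borel function of $x_k$, so conditioning on $x_k$ shows that it equals $\pi_k^*(A\mid x_k)$ a.s. Hence $\pi_k^*(\cdot\mid x_k)$ is the conditional distribution of $u_k$ given $h_k$ under $\bfP^*$. Since $x_0\sim\mu_0$ under $\bfP^*$, induction on $k$ shows that $\bfP^*$ is the measure~\eqref{eq:Ppi} with $\pi=\pi^*$.
\end{IEEEproof}

\subsection{Equivalence of the steering and bridge problems}

We can now state the theorem of~\cite{Ito2026}. Part~(a) identifies~\eqref{eq:Pstar} with the measure defined there from the static SB. As in that paper, the bridge is described using the conditional distribution $\bar\bbQ^{x_0,x_N}$ of $x_{1:N-1}$ given $(x_0,x_N)$ under $\pref$.

\begin{theorem}[MaxEnt--SB equivalence]\label{thm:main}
Under Assumptions~\ref{ass:cost}--\ref{ass:coupling}, the following statements hold.
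\begin{itemize}
\item[(a)] The coupling $\gamma^*$ is the unique solution of Problem~\ref{prob:static} with reference $\eref$, and $G=\rmd\gamma^*/\rmd\eref$.
\item[(b)] The measure $\bfP^*$ is the unique optimal state-input distribution for Problem~\ref{prob:maxent}. It is generated by a Markov policy $\pi^*$ supported on $\bbU$, which is thus optimal.
\item[(c)] The distribution $\bbP^*_{0:N}$ of $x_{0:N}$ under $\pi^*$ is the unique solution of Problem~\ref{prob:dynamic} with reference $\pref$, and
\begin{equation}\label{eq:mixture}
\bbP^*_{0:N}(\rmd x_{0:N})=\bar\bbQ^{x_0,x_N}(\rmd x_{1:N-1})\,\gamma^*(\rmd x_0,\rmd x_N).
\end{equation}
\item[(d)] $\kl{\bbP^*_{0:N}}{\pref}=\kl{\bfP^*}{\jref}=-\log\lambda<\infty$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
We apply Lemma~\ref{lem:optimal} three times, with $\xi$ the pair of endpoints. The choice $Q=\eref$ gives~(a).

Next take $Q=\jref$, so that $P^*=\bfP^*$. The Markov policy $\pi^*$ of Lemma~\ref{lem:markov} is feasible, as its endpoint distribution is $\gamma^*$. By~\eqref{eq:kl} and Assumption~\ref{ass:value}, $J(\pi^*)=\int V_0\,\rmd\mu_0-\log\lambda<\infty$. By~\eqref{eq:kl} and~\eqref{eq:pyth}, every feasible policy $\pi$ satisfies
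\begin{equation}\label{eq:gap}
J(\pi)\ge J(\pi^*)+\kl{\bfP^\pi}{\bfP^*}.
\end{equation}
This proves~(b).

Finally take $Q=\pref$. By~\eqref{eq:push},
\[
\bbP^*_{0:N}=T_\#\bfP^*=G(x_0,x_N)\,\pref,
\]
which is the unique minimizer given by Lemma~\ref{lem:optimal}. Inserting $\pref=\bar\bbQ^{x_0,x_N}(\rmd x_{1:N-1})\eref(\rmd x_0,\rmd x_N)$ yields~\eqref{eq:mixture}, and (c) follows. In all three applications the minimum is $-\log\lambda$, which gives~(d).
\end{IEEEproof}

\begin{remark}[Finite-cost feasibility]\label{rem:finite}
Under Assumption~\ref{ass:cost}, Assumptions~\ref{ass:value} and~\ref{ass:coupling} together are equivalent to the existence of a feasible policy of finite cost; cf.~\cite[Corollary~1]{Ito2026}. One direction is shown by $\pi^*$. Conversely, let $\pi$ be feasible with $J(\pi)<\infty$. Then~\eqref{eq:kl} gives Assumption~\ref{ass:value} and $\kl{\bfP^\pi}{\jref}<\infty$. Lemma~\ref{lem:limit} used Assumption~\ref{ass:coupling} only to obtain $\lambda>0$ from~\eqref{eq:jensen}. The same estimate on $\Omega$, with $(\bfP^\pi,\jref)$ in place of $(\gamma,\eref)$, again gives $\lambda>0$. The lemma then produces a coupling of finite KL divergence. \hfill$\diamondsuit$
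\end{remark}

The passage to a limit cannot be replaced by an exact factorization of $G$. The familiar triangular example from matrix scaling shows this within the present setting.

\begin{example}[An optimal density that is not a product]\label{ex:nonproduct}
Let $N=n=m=1$, $\bbU=[0,1]$, $q_0=0$, $\ell_0=0$, and
\[
f_0(x,u)=\max\{x,\one_{(1/2,1]}(u)\},
\]
and let $\mu_0=\mu_1$ be uniform on $\{0,1\}$. Then $V_0=0$, and $\bar\bbQ_{0,1}$ gives masses $1/4$, $1/4$, $1/2$ to the points $(0,0)$, $(0,1)$, $(1,1)$. The only coupling supported on these points is the diagonal one. Hence Assumptions~\ref{ass:cost}--\ref{ass:coupling} hold, and $G$ takes the values $2$, $0$, $1$ at the three points. No product $a(x)b(y)$ has these values, since $a(0)$ and $b(1)$ would both be nonzero. Nevertheless, $G$ is the limit at these points of the products $2^{1-x}\Ee^{jx}\cdot\Ee^{-jy}$ as $j\to\infty$. \hfill$\diamondsuit$
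\end{example}

\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{ass:cost}--\ref{ass:coupling}, we derived the MaxEnt--SB equivalence of Ito and Kashima from one minimizing sequence of an exponential integral. Its convergence gives existence, the zero mean of its exponents gives optimality and uniqueness, and its product form gives the Markov policy. The argument also yields the optimal cost $\int V_0\,\rmd\mu_0-\log\lambda$ and the bound~\eqref{eq:gap}, by which the excess cost of a feasible policy dominates the KL divergence of its state-input distribution from the optimal one.

\appendices
\section{Proof of Proposition~\ref{prop:kl}}

The chain rule for KL divergence~\cite[Theorem~2.4]{Leonard2014some} states that, for probability measures $\nu,\nu'$ and stochastic kernels $K,K'$ on standard Borel spaces,
\begin{align*}
\kl{\nu\otimes K}{\nu'\otimes K'}&=\kl{\nu}{\nu'}\\
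&\quad+\int\kl{K(\cdot\mid z)}{K'(\cdot\mid z)}\,\nu(\rmd z)
\end{align*}
in $[0,\infty]$. Let $\bfR:=\mu_0\otimes R_0\otimes\cdots\otimes R_{N-1}$. Applying the rule to the successive factors of~\eqref{eq:Ppi} gives
\begin{equation}\label{eq:JR}
J(\pi)=\kl{\bfP^\pi}{\bfR}+\bbE^\pi\Biggl[\sum_{k=0}^{N-1}q_k(x_k)\Biggr].
\end{equation}
The product of the densities in~\eqref{eq:pibar} telescopes to
\[
\frac{\rmd\jref}{\rmd\bfR}=\exp\Biggl(V_0(x_0)-\sum_{k=0}^{N-1}q_k(x_k)\Biggr)\in(0,\infty).
\]
So if $\bfP^\pi\not\ll\bfR$, both sides of~\eqref{eq:kl} are infinite. Otherwise, $\bfP^\pi$-a.s.,
\[
\log\frac{\rmd\bfP^\pi}{\rmd\bfR}+\sum_{k=0}^{N-1}q_k(x_k)=V_0(x_0)+\log\frac{\rmd\bfP^\pi}{\rmd\jref}.
\]
Every term has a $\bfP^\pi$-integrable negative part, because $q_k\ge0$, $V_0\ge0$, and $s\log s\ge-1/\Ee$. Integrating term by term and using~\eqref{eq:JR} gives~\eqref{eq:kl}. \hfill$\blacksquare$

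\end{document}
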